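# Minimax Rates for Unsupervised Federated Learning: General Mixtures with Heterogeneous Proportions and Outlier Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian, Weng and Feng (2024) bounded the error of a federated gradient EM algorithm for $K$ tasks, each holding $n$ draws from an $R$-component mixture. In their model the mixture proportions differ across tasks, the $d$-dimensional component parameters lie within $h$ of a common center, and a fraction $\epsilon$ of the tasks is adversarial. We give a polynomial-time algorithm with a smaller error and prove a matching lower bound. When all proportions are at least of order $1/R$, the minimax error for the component parameters is of order

$$\sqrt{\frac{R(d+\log R)}{nK}}+\min\Big\{h,\sqrt{\frac{R(d+\log RK)}{n}}\Big\}+\epsilon\sqrt{\frac Rn},$$

with no hidden logarithms. Heterogeneous proportions therefore cost nothing, and the cost of outlier tasks is dimension-free. The theorem holds for general mixtures and needs no contraction of the EM map. From an initialization of constant accuracy, it needs only $n\gtrsim R\log(RK)$. We apply it to Gaussian mixtures and mixtures of regressions under weaker separation conditions than before.

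## 1. Introduction

In unsupervised federated learning, many tasks hold unlabeled data from related mixtures and estimate them together without pooling their observations. Tian, Weng and Feng (2024), henceforth TWF, developed a finite-sample theory for this problem that allows heterogeneous and adversarial tasks. Their main theorem is an upper bound. We determine which of its terms are necessary, and find their correct order.

We first fix notation. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $[K]=\{1,\dots,K\}$. For $\theta=(\theta_1,\dots,\theta_R)$, put $\|\theta\|_{\max}=\max_r\|\theta_r\|$. We write $dx$ for integration against the base measure and $\partial_a^i$ for the $i$-th derivative in the parameter along direction $a$. The imaginary unit is $\mathrm i$. Positive constants $c,C$ may change between lines. They depend only on the quantities $B$ and $\bar\epsilon$ introduced below.

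## 2. Federated Learning on Mixture of Distributions

### 2.1 Problem Setting

There are $K$ tasks and an unknown set $S\subseteq[K]$ of clean tasks. Independently across $k\in S$, task $k$ observes $n$ i.i.d. draws from

$$\sum_{r=1}^R w_r^{(k)*}\,p_r(\,\cdot\,;\theta_r^{(k)*}),\qquad \theta_r^{(k)*}\in\mathbb R^d,\quad R\ge2 .$$

The families $p_r$ are known. For the upper bound they may also depend on $k$, which we suppress. For an unknown $h\geq0$ and unknown centers $\theta_r^\circ$,

$$\|\theta_r^{(k)*}-\theta_r^\circ\|\le h\qquad(k\in S,\ r\in[R]).$$

The proportions are unrelated across tasks. They satisfy $w_r^{(k)*}\ge\underline w$ for a known $\underline w\le1/R$. We call $m=n\underline w$ the *effective sample size*.

The outlier fraction $\epsilon=|S^c|/K$ is unknown and at most a fixed $\bar\epsilon<1/2$. The set $S$ is chosen before the data and the algorithm's random numbers are drawn. Outlier tasks may send arbitrary messages, knowing the true parameters and everything transmitted so far, including in the current step. This covers outlier data drawn from any joint law $\mathbb Q_{S^c}$ independently of the clean data.

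The losses are

$$\mathrm{Er}_\theta=\max_{k\in S,\,r}\|\hat\theta_r^{(k)}-\theta_r^{(k)*}\|,\qquad \mathrm{Er}_w=\max_{k\in S,\,r}|\hat w_r^{(k)}-w_r^{(k)*}| .$$

Theorem 3.6 of TWF bounds both for their algorithm FedGrEM, assuming that the EM map contracts and that $\epsilon<1/3$. For Gaussian mixture models (GMMs) and mixtures of regressions (MoRs) with $\underline w\asymp1/R$, their bound after convergence is, up to logarithms,

$$R^2\sqrt{\frac d{nK}}+\frac{R^2}{\sqrt n}+\min\Big\{h,R^2\sqrt{\frac dn}\Big\}+\epsilon R^2\sqrt{\frac dn}. \tag{1}$$

They attribute the second term to the heterogeneous proportions.

### 2.2 Related Works

**Federated learning of mixtures:** TWF is the closest work. Tian et al. (2022) study multi-task GMMs, and their upper and lower bounds differ by $\sqrt d$ in the outlier term. Liu et al. (2025) give a distributed EM algorithm for shared components with site-specific proportions. Zhang, Tan and Chen (2024) aggregate local fits of a common mixture under Byzantine failures.

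**Robust multi-task learning:** FedGrEM uses the penalty of Duan and Wang (2023), which keeps each task's estimate near its local one. Our projection step has the same purpose. Tian, Li and Avella Medina (2026) show that a wide class of penalties must pay $\epsilon\sqrt{d/n}$. They remove the factor $\sqrt d$ by filtering for locally strongly convex risks, and match lower bounds up to logarithms in a broad regime. Our problem also has task-specific nuisance parameters that need not be close to one another.

**Robust estimation:** Qiao and Valiant (2018) introduced learning from untrusted batches and identified the scale $\epsilon/\sqrt n$ for discrete distributions. Our coarse aggregation step is the standard spectral filter, whose breakdown point is $1/2$ (Zhu, Jiao and Steinhardt, 2022). Filtering along many directions and treating the remaining small subspace separately is due to Diakonikolas et al. (2018, 2023). They use medians in that subspace, which would be biased here. We use instead a product from McLeish's (1974) proof of the martingale central limit theorem. Bahmani (2021) used characteristic functions for robust means.

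**Estimating equations and EM:** Moments that are unbiased for every value of a nuisance parameter are a known device; see Bonhomme (2012) and Bonhomme, Jochmans and Weidner (2026). Regev and Vijayaraghavan (2017) apply Newton's method to localized moments of a single GMM. Kwon and Caramanis (2020a, b) analyze single-task EM for GMMs and MoRs with many components. Our warm starts use arguments similar to theirs.

### 2.3 A Federated Unmixing Algorithm: FedUnmix

For each $r$, choose an *instrument* $T_r(x;\theta)=\omega_r(x;\theta)F_r(x;\theta)\in\mathbb R^{d+1}$ with a scalar window $\omega_r\in[0,1]$. For GMMs, $\omega_r$ will be the E-step posterior computed with equal proportions. Define a block matrix $G$, the *unmixed moments* $\Psi_r$, and matrices $V_{rs}$ by

$$G_{rs}=\int T_r(x;\theta)\,\big(p_s(x;\theta_s),\nabla p_s(x;\theta_s)^\top\big)\,dx,$$

$$\Psi_r=\begin{pmatrix}\phi_r\\ \psi_r\end{pmatrix}=\sum_{j}(G^{-1})_{rj}T_j,\qquad V_{rs}=\int\psi_r\psi_r^\top\,p_s(x;\theta_s)\,dx .$$

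Here $\phi_r$ is scalar and $\psi_r\in\mathbb R^d$. These objects depend on $\theta$ but not on any proportions. By construction,

$$\int\Psi_r\,\big(p_s(x;\theta_s),\nabla p_s(x;\theta_s)^\top\big)\,dx=\mathbf 1\{r=s\}\,I_{d+1}. \tag{2}$$

Each task splits its data into six blocks of size $n_0=\lfloor n/6\rfloor$. A bar over a function denotes its average over the data currently in use. For a failure probability $\delta\le1/2$, put

$$\mathcal R_{\rm loc}=\sqrt{\frac{d+\log(RK/\delta)}m},\qquad \mathcal R_{\rm agg}=\sqrt{\frac{d+\log(R/\delta)}{mK}},\qquad\lambda=\min\{r_0,4C_1\mathcal R_{\rm loc}\}.$$

The tuning constants $r_0,C_0,C_1,L,L'$ depend only on $B$ and $\bar\epsilon$ and are fixed in the proofs. A loop from $J$ down to $1$ is empty if $J\le0$.

**Algorithm 1 (FedUnmix).**

1. *Local update.* Each task starts from its initialization $\theta^{(k)[0]}$. Let $J_0=\lfloor\log_2(r_0/(2C_1\mathcal R_{\rm loc}))\rfloor$. For $j=J_0,\dots,1$, the task takes $\lfloor n_02^{-j}\rfloor$ unused points of block 1 and replaces every $\theta_r$ by $\theta_r+\bar\psi_r/\bar\phi_r$. Call the result $\tilde\theta^{(k)}$. The task computes $\tilde w_r^{(k)}=\bar\phi_r$ on block 2 at $\tilde\theta^{(k)}$, and sets $\hat\theta^{(k)}=\tilde\theta^{(k)}$.

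2. *Central update.* Let $J=\lfloor\log_2(\sqrt K/C_0)\rfloor$. Draw disjoint uniformly random groups $I_1,\dots,I_J$ of tasks with $|I_j|=\lfloor K2^{-j}\rfloor$. For $j=J,\dots,1$:
   - For all $r$ in lockstep, run Algorithm 2 on $I_j$ with $t=\log(R/\delta)+j+C_0$ and
   $$Z^{(k)}(x)=\hat\theta_r^{(k)}+\psi_r(x;\hat\theta^{(k)})/\tilde w_r^{(k)}.$$
   - Every task resets $\hat\theta_r^{(k)}$ to the projection of the output onto the ball with center $\tilde\theta_r^{(k)}$ and radius $\lambda$.

3. *Output.* Return $\hat\theta^{(k)}$, and $\hat w_r^{(k)}=\bar\phi_r$ computed on block 6 at $\hat\theta^{(k)}$.

To *downweight* weights $a_k\in[0,1]$ by scores $\tau_k\ge0$ is to multiply each $a_k$ by $1-\tau_k/\max_{j:a_j>0}\tau_j$. Each such step makes at least one more weight zero.

**Algorithm 2 (aggregation over $N$ tasks).** Put $\rho=\sqrt{(d+t)/N}$ and $q=\lceil\log N\rceil$.

1. *Coarse step (block 3).*
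   - Task $k$ sends $X_k=\bar Z^{(k)}$.
   - Starting from unit weights, the server records the weighted mean $\nu_a$ and downweights by $(v^\top(X_k-\nu_a))^2$, where $v$ is a top unit eigenvector of the weighted covariance. It repeats until the weights or the covariance vanish.
   - Let $\nu$ be the recorded mean minimizing $\max_v|v^\top\nu-\operatorname{med}_kv^\top X_k|$. Here $v$ ranges over normalized differences of distinct recorded means.

2. *Filtering step (block 4).*
   - Task $k$ computes $\hat\Sigma_k=m\,n_0^{-1}(\tilde w_r^{(k)})^{-2}\sum_s\bar\phi_sV_{rs}$. It draws $g_k\sim N(0,LI-\hat\Sigma_k)$ if $0\preceq\hat\Sigma_k\preceq LI$, and otherwise sets $g_k=0$. It sends $Y_k=\sqrt m(\bar Z^{(k)}-\nu)+g_k$.
   - The server resets all weights to one. If $d\le q$, it sets $P=I$ and goes to step 3.
   - Otherwise, let $P$ project onto the top $q$ eigenvectors of $W=N^{-1}\sum_ka_kY_kY_k^\top$, and let $\tau_k=(\|PY_k\|^2/q-L')_+$. While $\sum_ka_k\tau_k>N\rho$, downweight and recompute $P$ and the scores.

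3. *Product step (block 5).*
   - Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\operatorname{range}(P)$ with at most $C^{\operatorname{rank}P}$ points. For each $v\in\mathcal N$, task $k$ sends the imaginary part of
   $$\Pi_k(v)=\prod_{x\in\text{block 5}}\Big(1+\mathrm i\,\frac{\sqrt m\;v^\top(Z^{(k)}(x)-\nu)}{Ln_0}\Big).$$
   - The server clips these numbers to $[-L',L']$ and averages over $k$. It chooses $s_v\in[-L,L]$ with $f(s_v)$ closest to the average, where $f(s)=\operatorname{Im}(1+\mathrm is/(Ln_0))^{n_0}$.
   - It chooses $z\in\operatorname{range}(P)$ minimizing $\max_{v\in\mathcal N}|v^\top z-s_v|$.

4. *Output.* Let $\hat y$ be the projection of $z+(I-P)N^{-1}\sum_ka_kY_k$ onto the centered ball of radius $L$. Return $\nu+\hat y/\sqrt m$.

Neither $h$ nor $\epsilon$ is an input, and each task sends at most three messages. The net can be built from a cubic lattice and has $N^{O(1)}$ points. Finding $z$ is a linear program. The running time is therefore polynomial, given the model integrals $G$ and $V_{rs}$. Remark A.5 treats these integrals in our two examples.

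### 2.4 Our Contributions

First, we prove a generic bound in which the heterogeneous proportions contribute nothing to $\mathrm{Er}_\theta$, and the outlier term has neither a dimension factor nor a logarithm. Second, we prove a lower bound that matches it up to a constant, jointly in $n,K,d,R,h$ and $\epsilon$. Third, we verify the assumptions for GMMs and MoRs. The table compares the results for these two models when $\underline w\asymp1/R$ and $\delta$ is constant.

| | TWF (rates up to logarithms) | This paper |
|---|---|---|
| Aggregation | $R^2\sqrt{d/(nK)}$ | $\sqrt{R(d+\log R)/(nK)}$ |
| Effect of proportions on $\mathrm{Er}_\theta$ | $R^2/\sqrt n$ | none |
| Heterogeneity | $\min\{h,R^2\sqrt{d/n}\}$ | $\min\{h,\sqrt{R(d+\log RK)/n}\}$ |
| Outliers | $\epsilon R^2\sqrt{d/n}$ | $\epsilon\sqrt{R/n}$ |
| Required $n$ | at least $R^4d+R^2\log RK$ | $R\log RK$ from constant accuracy; $R(d+\log RK)$ from their initialization |
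| Separation, GMMs | $\log R$ | $\sqrt{\log R}$ |
| Separation, MoRs | $R^3$ | $R$ |
| Bounded parameters | required | not required |
| Outlier fraction | below $1/3$ | any $\bar\epsilon<1/2$ |

## 3. Theory

### 3.1 Generic Analysis

Put $\chi_{rs}=\mathbf 1\{r=s\}+\underline w$.

**Assumption 3.1 (Regular instruments).** Each $p_s(x;u)$ is twice continuously differentiable in $u$. There is $B\ge1$ such that the following hold for all $k\in S$, all $\theta$ with $\|\theta-\theta^{(k)*}\|_{\max}\le1/B$, and all $r,s\in[R]$.

(i) (Tails) For $i\in\{0,1,2\}$, unit vectors $v,a$, and $\|u-\theta_s^{(k)*}\|\le1/B$,

$$\int\omega_r\exp\{(v^\top F_r)^2/B^2\}\,|\partial_a^ip_s(x;u)|\,dx\le B\chi_{rs}.$$

(ii) (Invertibility) $G$ is invertible and $\|(G^{-1})_{rs}\|\le B\chi_{rs}$.

**Assumption 3.2 (Initialization and sample size).** The initializations are independent of the six blocks and satisfy $\|\theta^{(k)[0]}-\theta^{(k)*}\|_{\max}\le r_0$ for $k\in S$. Moreover, $m\ge C\log(RK/\delta)$ for a large enough $C$.

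The factor $\chi_{rs}$ tracks the dependence on $R$. For a fixed smooth model, first-order identifiability is enough for Assumption 3.1, however much the components overlap.

**Proposition 3.3.** Suppose all $\theta^{(k)*}$ lie in a compact set $\Theta$. Suppose each $p_s(\cdot\,;u)$ is twice continuously differentiable in $u$, and that it and its first two derivatives are continuous in $u$ as elements of $L^1$. Suppose that at each $\theta\in\Theta$, the $R(d+1)$ functions consisting of the $p_s(\cdot\,;\theta_s)$ and their first partial derivatives are linearly independent. Then there are explicit bounded instruments satisfying Assumption 3.1, with $B$ depending only on the families, $\Theta$ and $\underline w$.

**Theorem 3.4 (Main result).** Suppose Assumptions 3.1 and 3.2 hold and $e^{-5\sqrt K}\le\delta\le1/2$. For every $h$, every $S$ with $\epsilon\le\bar\epsilon$, and every behavior of the outlier tasks, with probability at least $1-\delta$, FedUnmix satisfies

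$$\mathrm{Er}_\theta\le C\Bigg[\underbrace{\sqrt{\frac{d+\log(R/\delta)}{mK}}}_{\text{aggregation}}+\underbrace{\min\Big\{h,\sqrt{\frac{d+\log(RK/\delta)}m}\Big\}}_{\text{task heterogeneity}}+\underbrace{\frac\epsilon{\sqrt m}}_{\text{outlier tasks}}\Bigg]. \tag{3}$$

On the same event, $\mathrm{Er}_\theta\le2\lambda\le 2r_0$, and for all $k\in S$ and $r\in[R]$,

$$|\hat w_r^{(k)}-w_r^{(k)*}|\le C\Bigg[\sqrt{\frac{w_r^{(k)*}\log(RK/\delta)}n}+w_r^{(k)*}\,\mathrm{Er}_\theta^2\Bigg]. \tag{4}$$

The bounds $\mathrm{Er}_\theta\le2\lambda$ and (4) also hold for $\delta<e^{-5\sqrt K}$.

For example, take $h=\epsilon=0$ with $d$ and $R$ fixed. The bound (1) stays of order $n^{-1/2}$ as $K$ grows. The bound (3) is of order $(nK)^{-1/2}$, even for $K$ as large as $e^{cn}$.

Let $\mathcal R^*$ denote the bracket in (3) with $\delta$ replaced by $1$.

**Theorem 3.5 (Lower bound).** Suppose $\mathrm{KL}(p_r(\cdot\,;u)\,\|\,p_r(\cdot\,;u'))\le B\|u-u'\|^2$. Fix $\theta^\dagger$. Consider all instances of Section 2.1 with heterogeneity at most $h$, at most $\epsilon K$ outlier tasks, and $\|\theta^{(k)*}-\theta^\dagger\|_{\max}\le r_0$. Taking the infimum over all estimators with access to all the data,

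$$\inf\ \sup\ \mathbb P\big(\mathrm{Er}_\theta\ge c\min\{r_0,\mathcal R^*\}\big)\ge1/3 .$$

If $\underline w\le1/(2R)$ and $n\ge R\log(RK)$, the same holds for the event $\mathrm{Er}_w\ge c\sqrt{\log(RK)/(nR)}$, even with all proportions in $[1/(2R),2/R]$.

The point $\theta^\dagger$ is a valid initialization throughout this class. Thus (3) with $\delta=0.01$ is minimax optimal whenever Assumption 3.1 holds on the class.

For proportions in $[1/(2R),2/R]$, the two theorems also settle the joint loss $\max\{\mathrm{Er}_\theta,\mathrm{Er}_w\}$ used by TWF. Its minimax rate is $\min\{r_0,\mathcal R^*\}+\sqrt{\log(RK)/(nR)}$. The last term comes only from reporting the proportions themselves.

### 3.2 Proof Sketch of Theorem 3.4

A mixture density is linear in its proportions. By (2), if the current error is $\xi$, then

$$\mathbb E\psi_r=w_r^*\big[\theta_r^*-\theta_r+O(\xi^2)\big].$$

An error in $\tilde w_r$ therefore changes only the length of a step. It affects the speed of convergence and leaves no bias. This removes the second term of (1).

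Aggregation meets two further difficulties. First, the covariances of the messages depend on the proportions. This dependence is also linear, so the added noise $g_k$ can make all the covariances nearly equal to $LI$. Filtering then succeeds outside a subspace of dimension about $\log N$.

Second, the local averages are skewed, so a median or clipping at a constant level would be biased inside that subspace. The product $\Pi_k(v)$ is bounded except with probability $e^{-cm}$. Its expectation is a known function of the mean alone. This gives an outlier term linear in $\epsilon$ with negligible bias.

Finally, each round reduces the inherited error by a factor of four and uses twice as many tasks as the round before. Splitting thus costs only a constant factor.

### 3.3 Example 1: Gaussian Mixture Models (GMMs)

Let $\Delta=\min_{k\in S}\min_{r\ne s}\|\theta_r^{(k)*}-\theta_s^{(k)*}\|$. For $p_r(\cdot\,;u)=N(u,I_d)$, take

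$$\omega_r=\frac{p_r(x;\theta_r)}{\sum_sp_s(x;\theta_s)},\qquad F_r=(1,\,x-\theta_r).$$

**Proposition 3.6.** (i) If $\Delta\ge C\sqrt{\log(1/\underline w)}$, then Assumption 3.1 holds with an absolute constant $B$. (ii) If $\Delta>0$ is arbitrary and all $\|\theta_r^{(k)*}\|\le M$, it holds with $B$ depending only on $(\underline w,\Delta,M)$, and not on $d$.

TWF allow initial errors proportional to $\Delta$. One extra local step covers this case.

**Corollary 3.7.** Suppose that $\Delta\ge C\sqrt{\log(1/\underline w)}$, that $m\ge C(d+\log(RK/\delta))$, and that the initial errors are at most $\Delta/8$. On half of each task's data, assign each point to the nearest initial center and compute the class means. Run FedUnmix from these means on the other half. Then, for $\delta$ as in Theorem 3.4, (3) and (4) hold with probability at least $1-2\delta$. The constants depend only on $\bar\epsilon$.

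### 3.4 Example 2: Mixture of Regressions (MoRs)

Now $p_r(\cdot\,;u)$ is the law of $(x,y)$, where $x\sim N(0,I_d)$ and $y=x^\top u+z$ with independent $z\sim N(0,1)$. With the residual $\varrho_r=y-x^\top\theta_r$, take

$$\omega_r=e^{-\varrho_r^2/4},\qquad F_r=\sqrt2\,e^{-\varrho_r^2/4}\,(1,\,2\varrho_rx).$$

**Proposition 3.8.** (i) If $\Delta\ge C/\underline w$, then Assumption 3.1 holds with an absolute constant $B$. (ii) Statement (ii) of Proposition 3.6 also holds for MoRs.

**Corollary 3.9.** Suppose that $\Delta\ge C/\underline w$, that $m\ge C(d+\log(RK/\delta))$, and that the initial errors are at most $c\underline w\Delta$. On half of each task's data, assign each point to the initial vector with the smallest absolute residual, and fit least absolute deviations in each class. Run FedUnmix from these fits on the other half. Then the conclusion of Corollary 3.7 holds.

The formal MoR result in the appendix of TWF needs initial errors of order at most $\Delta/R^3$, so our condition is weaker. Both examples satisfy the divergence condition of Theorem 3.5. Their rates are therefore minimax optimal.

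## 4. Discussions

We found the minimax rate of federated mixture estimation and attained it in polynomial time. Several limitations remain.

- Assumption 3.1 has a different form from the abstract conditions of TWF, and we do not claim that those conditions imply it. It holds under weaker hypotheses in both models for which their conditions were verified.
- We split the sample, so the initializations and the outlier messages must not depend on clean observations that are still unused. The proof for FedGrEM does not need this restriction.
- As in TWF, the initial labels are assumed to be aligned. When $m\ll d$, a single task cannot compute the initialization itself.
- The third message has $RK^{O(1)}$ entries. The tuning constants have not been optimized, and we report no experiments.

## Appendix A. Proofs

We use Hoeffding's and Bernstein's inequalities and the usual net argument (Vershynin, 2018). The unit ball of a $D$-dimensional normed space has a $1/2$-net of size at most $5^D$. The supremum of a seminorm over the ball is at most twice its maximum over the net. We call $Y$ *sub-Gaussian* if $\mathbb E\exp\{(v^\top Y)^2/C\}\le2$ for all unit $v$.

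### A.1 Proof of Theorem 3.4

We first prove four lemmas.

**Lemma A.1.** Fix $k\in S$ and write $w_r,\theta^*$ for its true parameters. Fix $\theta$ with $\xi=\|\theta-\theta^*\|_{\max}\le1/B$. For all $r$ and unit $v$:

(a) $\|\mathbb E\Psi_r-w_r(1,\theta_r^*-\theta_r)\|\le Cw_r\xi^2$.

(b) $\mathbb E|v^\top\Psi_r|^l\le(C\sqrt l)^lw_r$ for $l\ge1$.

(c) $\|V_{rs}\|\le C\chi_{rs}$ and $\|\operatorname{Cov}(\psi_r)-\sum_sw_sV_{rs}\|\le Cw_r\xi$.

(d) For averages over $n'$ observations, there is an event $\mathcal E$, not depending on $r$ or $v$, with $\mathbb P(\mathcal E^c)\le Re^{-n'\underline w}$ and

$$\mathbb E\big[\mathbf 1_{\mathcal E}\exp\{\zeta v^\top(\bar\Psi_r-\mathbb E\Psi_r)\}\big]\le\exp(C\zeta^2w_r/n')\qquad(\zeta\in\mathbb R).$$

*Proof.* Since $\underline w\le\min\{w_r,1/R\}$,

$$\sum_j\chi_{rj}\le2,\quad\sum_j\chi_{rj}\chi_{js}\le3\chi_{rs},\quad\sum_j\chi_{rj}w_j\le2w_r,\quad\sum_j\chi_{rj}\sqrt{w_j}\le2\sqrt{w_r}. \tag{5}$$

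Write $v^\top\Psi_r=\sum_j\alpha_jv_j^\top T_j$ with unit $v_j$ and $0\le\alpha_j\le B\chi_{rj}$. Jensen's inequality gives

$$|v^\top\Psi_r|^l\le(2B)^{l-1}\sum_j\alpha_j|v_j^\top T_j|^l.$$

Also $\omega_j^l\le\omega_j$ and $|y|^l\le(B\sqrt l)^le^{y^2/B^2}$. By Assumption 3.1(i) and (5),

$$\int|v^\top\Psi_r|^l\,|\partial_a^ip_s(x;u)|\,dx\le(C\sqrt l)^l\chi_{rs}\qquad(i=0,1,2). \tag{6}$$

Summing the case $i=0$ against $w_s$ proves (b).

For (a), expand $p_s(x;\theta_s^*)$ to first order at $\theta_s$, with integral remainder. By (2), the main terms sum to $w_r(1,\theta_r^*-\theta_r)$. By (6) with $l=1$ and $i=2$, the remainders contribute at most $C\xi^2\sum_sw_s\chi_{rs}\le Cw_r\xi^2$.

For (c), use (6) with $l=2$ and $i=0,1$, together with $\|\mathbb E\psi_r\|\le Cw_r\xi$.

For (d), put $\omega=\omega_j$ and $y=v_j^\top F_j$. Then $\mathbb E[\omega e^{y^2/B^2}]\le2Bw_j$. We claim that

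$$\mathbb E\exp\{\zeta(\omega y-\mathbb E\omega y)-B^2\zeta^2\omega\}\le\exp(C\zeta^2w_j)\qquad(\zeta\in\mathbb R). \tag{7}$$

For $|\zeta|\le1$, expand $e^{\zeta\omega y}$ in its power series and use $\mathbb E|\omega y|^l\le(C\sqrt l)^lw_j$. For $|\zeta|>1$, convexity gives

$$e^{\omega(\zeta y-B^2\zeta^2)}\le e^{\omega y^2/B^2}\le1+\omega e^{y^2/B^2},$$

and $|\zeta\,\mathbb E\omega y|\le C\zeta^2w_j$. This proves (7).

Let $\mathcal E$ be the event that $\bar\omega_j\le5Bw_j$ for all $j$. Since $\mathbb Ee^{\omega_j}\le e^{4Bw_j}$, Markov's inequality gives the stated probability. Multiplying (7) over the observations gives

$$\mathbb E\big[\mathbf 1_{\mathcal E}\exp\{\zeta v_j^\top(\bar T_j-\mathbb ET_j)\}\big]\le\exp(C\zeta^2w_j/n').$$

Combine these bounds by convexity of the exponential, with weights proportional to $\alpha_j\sqrt{w_j}$. The result is $\exp\{C\zeta^2(\sum_j\alpha_j\sqrt{w_j})^2/n'\}$, and (5) completes the proof. ∎

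In the next three lemmas, $S'\subseteq[N]$ and $\epsilon'=1-|S'|/N\le\epsilon_1$, where $\epsilon_1=(\bar\epsilon+1/2)/2$. We take $3\le N\le K$ and $t\ge1$. The quantities $\rho$ and $q$ are as in Algorithm 2.

**Lemma A.2.** Let $Y_k$, $k\in S'$, be independent sub-Gaussian vectors in $\mathbb R^d$. With probability at least $1-Ce^{-t}$,

$$\Big\|\sum_{S'}(Y_k-\mathbb EY_k)\Big\|+\Big\|\sum_{S'}(Y_kY_k^\top-\mathbb EY_kY_k^\top)\Big\|\le CN(\rho+\rho^2). \tag{8}$$

On the same event, for $q'\in\{1,q\}$, all $U\in\mathbb R^{d\times q'}$ with $\|U\|\le1$, and all nonempty $A\subseteq S'$,

$$\sum_{k\in A}\|U^\top Y_k\|^2\le C\Big[q'(d+|A|)+|A|\log\frac{eN}{|A|}+t\Big]. \tag{9}$$

*Proof.* Inequality (8) follows from Hoeffding's and Bernstein's inequalities on a net of the sphere.

For fixed $U$, a net in $\mathbb R^{q'}$ gives $\mathbb E\exp(c\|U^\top Y_k\|^2)\le2\cdot5^{q'}$. For fixed $U$ and $A$, the left side of (9) therefore exceeds $C(q'|A|+s)$ with probability at most $e^{-s}$. Its square root is a seminorm in $U$, so it suffices to consider $5^{dq'}$ matrices. There are at most $(eN/j)^j$ sets of size $j$. Take a union bound with $s=t+dq'\log5+j\log(eN/j)+j$. ∎

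**Lemma A.3.** If $\sum_{S'}(X_k-\mu)(X_k-\mu)^\top\preceq N\sigma^2I$, then the coarse step returns $\nu$ with $\|\nu-\mu\|\le C\sigma$.

*Proof.* Call the weights *safe* if $S'$ has lost no more weight than its complement. Suppose they are safe and the complement has lost $x\le\epsilon'N$. Then $S'$ retains weight at least $(1-2\epsilon_1)N$. The complement's share of the total weight is

$$\alpha\le\frac{\epsilon'N-x}{N-2x}\le\epsilon_1 .$$

The weighted mean $\nu'$ over $S'$ is therefore within $C\sigma$ of $\mu$, and the weighted covariance over $S'$ is at most $C\sigma^2I$.

Let $\Lambda$ be the top eigenvalue of the full weighted covariance. It dominates the between-group variance, so

$$(1-\alpha)\|\nu'-\nu_a\|^2\le\alpha\Lambda. \tag{10}$$

The share of $S'$ in the weighted score is thus at most $C\sigma^2/\Lambda+\alpha$. If $\Lambda>C'\sigma^2$ for a large $C'$, this share is at most $1/2$, and the next weights are safe too.

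The initial weights are safe and the process terminates. Hence some recorded step is safe and has $\Lambda\le C'\sigma^2$. By (10), its mean $\nu_*$ is within $C\sigma$ of $\mu$.

Chebyshev's inequality and $\epsilon_1<1/2$ give $|\operatorname{med}_kv^\top X_k-v^\top\mu|\le C\sigma$ for every unit $v$. The selection criterion is therefore at most $C\sigma$ at $\nu_*$, and so also at $\nu$. Using the direction of $\nu-\nu_*$ gives $\|\nu-\nu_*\|\le C\sigma$. ∎

**Lemma A.4.** Run Algorithm 2 for component $r$ on a group with clean set $S'$, and condition on everything before the run. Let $\mu_k=\mathbb EZ^{(k)}$. Suppose $m\ge C\log(RK/\delta)$ and, for all $k\in S'$,

$$\|\hat\theta^{(k)}-\theta^{(k)*}\|_{\max}\le\xi\le c,\qquad \tfrac12\le\tilde w_r^{(k)}/w_r^{(k)*}\le2,\qquad\|\mu_k-\mu\|\le b .$$

Put $\gamma=\epsilon'+\rho+\sqrt m\,b+\xi$. With probability at least $1-Ce^{-t}-CNRe^{-cm}$, the output is within $C\gamma/\sqrt m$ of $\mu$.

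*Proof.* **(I) Part 1: The coarse step.** By Lemma A.1(d), the vectors $\sqrt m(X_k-\mu_k)\mathbf 1_{\mathcal E}$ are sub-Gaussian, where $\mathcal E$ is task $k$'s event. All these events hold except with probability $NRe^{-cm}$. Inequality (9) with $q'=1$ and Lemma A.3 give

$$\sqrt m\,\|\nu-\mu\|\le C(1+\rho+\sqrt m\,b).$$

The output is always within $L/\sqrt m$ of $\nu$. This proves the lemma when $\gamma$ exceeds a fixed constant, so assume from now on that $\gamma$ is small.

Condition on the coarse step. Put $y=\sqrt m(\mu-\nu)$ and $y_k=\sqrt m(\mu_k-\nu)$. For $L$ large enough,

$$\|y\|\le L,\qquad\|y_k\|\le L,\qquad\|y_k-y\|\le\gamma .$$

It remains to prove $\|\hat y-y\|\le C\gamma$.

**(II) Part 2: Moments of the second messages.** Fix $k\in S'$ and write $w_s$ for its true proportions. On block 4, put $D_k=\sqrt m(\bar Z^{(k)}-\mu_k)$. Let $\mathcal E_k$ be the intersection of $\mathcal E$ with the event that $0\le\bar\phi_s\le2w_s$ for all $s$.

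By Lemma A.1(a) and (d), $\mathbb P(\mathcal E_k^c)\le CRe^{-cm}\le K^{-2}\le\rho^2$. By Lemma A.1(c) and (5), $0\preceq\hat\Sigma_k\preceq LI$ on $\mathcal E_k$ when $L$ is large enough. Parts (a)–(c) of that lemma also give, for unit $v$,

$$\|\mathbb ED_kD_k^\top-\mathbb E\hat\Sigma_k\|\le C\xi,\qquad\mathbb E(v^\top D_k)^4\le C,\qquad\mathbb E(v^\top\hat\Sigma_kv)^2\le C .$$

The last bound uses $\mathbb E\bar\phi_s^2\le Cw_s^2$.

The vector $Y_k'=y_k+(D_k+g_k)\mathbf 1_{\mathcal E_k}$ is sub-Gaussian. It satisfies

$$\mathbb E(Y_k'-y_k)=\mathbb E[D_k\mathbf 1_{\mathcal E_k}],\qquad\mathbb E(Y_k'-y_k)(Y_k'-y_k)^\top=\mathbb E[(D_kD_k^\top+LI-\hat\Sigma_k)\mathbf 1_{\mathcal E_k}].$$

By Cauchy–Schwarz, removing either indicator changes the expectation by at most $C\rho$. Therefore

$$\|\mathbb EY_k'-y\|+\|\mathbb EY_k'Y_k'^\top-LI-yy^\top\|\le C\gamma. \tag{11}$$

We work on the event that Lemma A.2 holds for the $Y_k'$ and that $Y_k=Y_k'$ for all $k\in S'$.

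**(III) Part 3: The filter.** Assume $d>q$, since otherwise $I-P=0$. Apply (9) with $q'=q$, taking $A$ to be the clean tasks with positive score. Since $q\ge\log N$, for $L'$ large we obtain

$$\sum_{S'}(\|PY_k\|^2/q-L')_+\le CN\rho^2$$

for every projection $P$ of rank $q$.

In each downweighting step, the clean tasks thus bear a share at most $C\rho\le1/2$ of the removed weight. The outliers lose at most $\epsilon'N$ in total. Hence

$$\sum_{S'}(1-a_k)\le C\rho\epsilon'N\le C\gamma^2N .$$

It follows that $\sum_{S'}(1-a_k)(v^\top Y_k)^2$ is at most the sum of the $\lceil C\gamma^2N\rceil$ largest values of $(v^\top Y_k)^2$ over $S'$. Use (9) with $q'=1$, the inequality $j\log(eN/j)\le2\sqrt{jN}$, and $N^{-1/2}\le\gamma$. They bound this sum by $C\gamma N$ for all unit $v$. Cauchy–Schwarz then gives $\|\sum_{S'}(1-a_k)Y_k\|\le C\gamma N$. With (8) and (11), the final weights satisfy

$$\Big\|\frac1N\sum_{S'}a_kY_k-y\Big\|+\Big\|\frac1N\sum_{S'}a_kY_kY_k^\top-LI-yy^\top\Big\|\le C\gamma. \tag{12}$$

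Let $W_{\rm out}=N^{-1}\sum_{k\notin S'}a_kY_kY_k^\top$. The stopping rule gives $\operatorname{tr}(PW_{\rm out})\le q(L'\epsilon'+\rho)$. The space $\operatorname{range}(P)\cap y^\perp$ has dimension at least $q-1\ge q/2$. It therefore contains a unit vector $v$ with $v^\top W_{\rm out}v\le C\gamma$.

Let $u$ be a unit vector with $Pu=0$. Since $P$ projects onto the top eigenvectors of $W$, (12) gives

$$L-C\gamma+u^\top W_{\rm out}u\le u^\top Wu\le v^\top Wv\le L+C\gamma .$$

By Cauchy–Schwarz,

$$\Big|\frac1N\sum_{k\notin S'}a_ku^\top Y_k\Big|\le(\epsilon'\,u^\top W_{\rm out}u)^{1/2}\le C\gamma .$$

Together with (12), this gives

$$\Big\|(I-P)\Big(\frac1N\sum_ka_kY_k-y\Big)\Big\|\le C\gamma. \tag{13}$$

**(IV) Part 4: The products.** Condition on the filtering step. Fix $k\in S'$ and $v\in\mathcal N$. Write $\Pi_k(v)=\prod_{i=1}^{n_0}(1+\mathrm iU_i)$. The $U_i$ are i.i.d. with mean $v^\top y_k/(Ln_0)$. By independence,

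$$\mathbb E\operatorname{Im}\Pi_k(v)=f(v^\top y_k).$$

For integers $l\ge1$, Lemma A.1(b) and $n_0w_r\ge m/12$ give

$$n_0\,\mathbb EU_1^{2l}\le(Cl)^lm^l(n_0w_r)^{1-2l}+4^ln_0^{1-2l}\le(Cl)^lm^{1-l}.$$

Summing the exponential series gives $\mathbb E\exp(c_1mU_1^2)\le1+m/n_0$ for a small constant $c_1$. Since $|\Pi_k(v)|^2\le\exp(\sum_iU_i^2)$, we get $\mathbb E|\Pi_k(v)|^{2c_1m}\le e^m$.

Take $L'\ge e^{2/c_1}$ and $c_1m\ge1$. Clipping then changes the expectation by at most

$$\mathbb E\big[|\Pi_k(v)|\,\mathbf 1\{|\Pi_k(v)|>L'\}\big]\le e^m(L')^{1-2c_1m}\le e^{-m}\le\rho .$$

For $|s|\le L$,

$$Lf'(s)=\operatorname{Re}\big(1+\mathrm is/(Ln_0)\big)^{n_0-1}\in[\cos1,\sqrt e\,].$$

The outliers move each clipped average by at most $2L'\epsilon'$. Apply Hoeffding's inequality and a union bound over $|\mathcal N|\le C^d$ directions. With probability at least $1-e^{-t}$, every average is within $C\gamma$ of $f(v^\top y)$.

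The derivative bound gives $|s_v-v^\top y|\le C\gamma$ for all $v\in\mathcal N$. Since $Py$ is a candidate for $z$, the net argument gives $\|z-Py\|\le C\gamma$. Combine this with (13). The last projection cannot increase the distance to $y$, because $\|y\|\le L$. ∎

We now prove the theorem. The constants in the lemmas do not depend on $r_0$. We may therefore choose $r_0$ small after them, and the constant in Assumption 3.2 large last. Put $\ell=\log(RK/\delta)$.

**(I) Part 1: The local update.** Consider step $j$ for a clean task whose current error is $\xi\le r_0$. Since $2C_12^j\mathcal R_{\rm loc}\le r_0$, the step uses $n_j$ observations with

$$n_j\underline w\ge cm2^{-j}\ge c\,2^j(d+\ell)/r_0^2 .$$

Apply Lemma A.1(a) and (d) with a net, using $d+\ell+j\le2^j(d+\ell)$. Except with probability $\delta2^{-j}/(10K)$, for all $r$,

$$\|\bar\Psi_r/w_r-(1,\theta_r^*-\theta_r)\|\le C_2(\xi^2+2^j\mathcal R_{\rm loc}),$$

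where $C_2\geq1$ is a constant. Take $C_1=4C_2$ and $r_0\le1/(4C_1)$. The right side is then at most $1/2$, so the new error is at most $\xi/4+C_12^j\mathcal R_{\rm loc}$.

The initial error is at most $r_0\le2C_12^{J_0+1}\mathcal R_{\rm loc}$. By induction, the error after step $j$ is at most $2C_12^j\mathcal R_{\rm loc}\le r_0$. If $J_0\le0$, then $\lambda=r_0$. In either case, except with probability $\delta/10$,

$$\|\tilde\theta^{(k)}-\theta^{(k)*}\|_{\max}\le\lambda\qquad(k\in S). \tag{14}$$

Now apply Lemma A.1(a) and (d) on block 2. Except with a further probability $\delta/10$, for all $k\in S$ and all $r$,

$$|\tilde w_r^{(k)}/w_r^{(k)*}-1|\le\eta:=C(\sqrt{\ell/m}+r_0^2)\le1/2 .$$

By (14), each projection ball contains the true parameter. Every later iterate thus has error at most $2\lambda$, and projection never increases the distance to the truth.

**(II) Part 2: The central update.** Let $\epsilon_j$ be the outlier fraction in $I_j$. By Hoeffding's inequality for sampling without replacement, except with probability $\delta/10$,

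$$\epsilon_j\le\epsilon+\sqrt{\frac{\log(1/\delta)+j+3}{2|I_j|}}\qquad(1\le j\le J).$$

The numerator is at most an absolute multiple of $\sqrt K$, and $|I_j|\ge\lfloor C_0\sqrt K\rfloor$. For large $C_0$, we get $\epsilon_j\le\epsilon_1$ and $\epsilon_j\le\epsilon+\rho_j$, where $\rho_j$ is the value of $\rho$ in round $j$. Also $\rho_j/\sqrt m\le C2^j\mathcal R_{\rm agg}$.

Let $\xi_j$ be the maximal parameter error over $S$ after round $j$, and let $\xi_{J+1}\le\lambda$ be the error before the first round. In round $j$, Lemma A.1(a) gives

$$\mu_k-\theta_r^{(k)*}=\big(1-w_r^{(k)*}/\tilde w_r^{(k)}\big)\big(\hat\theta_r^{(k)}-\theta_r^{(k)*}\big)+O(\xi_{j+1}^2).$$

Blocks 3–5 of the tasks in $I_j$ are unused before this round. Lemma A.4 therefore applies with $\mu=\theta_r^\circ$ and $b=h+C(\eta+r_0)\xi_{j+1}$. Its failure probabilities, summed over $r$ and $j$, are at most

$$Ce^{-C_0}\delta+CKR^2e^{-cm}\le\delta/10 .$$

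After projection,

$$\xi_j\le C(\eta+r_0+m^{-1/2})\,\xi_{j+1}+C\big(h+\epsilon/\sqrt m+2^j\mathcal R_{\rm agg}\big).$$

By our choice of constants, the coefficient of $\xi_{j+1}$ is at most $1/4$. Iterating gives

$$\mathrm{Er}_\theta\le4^{-J}\lambda+C\big(h+\epsilon/\sqrt m+\mathcal R_{\rm agg}\big).$$

This also holds when $J\le0$, by (14). Moreover, $4^{-J}\lambda\le C\mathcal R_{\rm loc}/K\le C\mathcal R_{\rm agg}$. Taking the minimum with $\mathrm{Er}_\theta\le2\lambda$ proves (3).

**(III) Part 3: The proportions.** Block 6 is independent of the final $\hat\theta^{(k)}$. Apply Lemma A.1(a) and (d) to the first coordinate, with a union bound over $k$ and $r$. This proves (4), except with probability $\delta/10$. The restriction $\delta\ge e^{-5\sqrt K}$ was used only in Part 2. ∎

**Remark A.5.** For MoRs, $G$ and $V_{rs}$ are Gaussian integrals with closed forms. For GMMs, polynomially many simulated draws give errors at most $(nK)^{-2}$ in every block of $G$ and every $V_{rs}$, with high probability. Since $\underline w\ge1/n$, a Neumann series shows that Assumption 3.1(ii) then holds with $2B$, and that (2) holds with error $C\underline w/(nK)$. This adds $Cw_r/(nK)$ to the bounds in Lemma A.1(a) and (c), which is absorbed in (3) and (4).

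### A.2 Proof of Theorem 3.5

Revealing the labels can only increase divergence. For one observation, therefore,

$$\mathrm{KL}\le\mathrm{KL}(w\|w')+B\sum_rw_r\|\theta_r-\theta_r'\|^2 .$$

We use the following form of Fano's inequality. If $H\ge7$ laws each have divergence at most $0.1\log H$ from a common law, then every test errs with probability at least $1/2$ under one of them.

By a volume argument, there is a set $\mathcal U$ of $7^d$ points in the unit ball, at distance at least $1/8$ from each other and from $0$. In Parts 1–3, start from parameters $\theta^\dagger$ with $w_1=\dots=w_{R-1}=\underline w$ in every task. In Parts 1, 2 and 4, all tasks are clean.

**(I) Part 1: Aggregation.** For $r<R$ and $u\in\mathcal U$, shift component $r$ by $su$ in every task. These $7^d(R-1)$ instances are $s/8$-separated, and each has divergence at most $BmKs^2$ from the starting law. Take $s=\min\{r_0,c\sqrt{(d+\log R)/(mK)}\}$.

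**(II) Part 2: Heterogeneity.** Make the same shift in just one task. There are now $7^d(R-1)K$ instances, with divergence at most $Bms^2$. Take $s=\min\{r_0,h,c\sqrt{(d+\log RK)/m}\}$.

**(III) Part 3: Outliers.** We follow the argument of Chen, Gao and Ren (2018). Let $P_0,P_1$ be the laws of one task's data set at two values of $\theta_1$ that are $s=\min\{r_0,c\epsilon/\sqrt m\}$ apart. By Pinsker's inequality, their total variation distance is at most $\alpha=\epsilon/10$.

The measure $(1-\alpha)\max(P_0,P_1)$ has mass at most one. Hence there are laws $Q_0,Q_1$ with

$$(1-\alpha)P_0+\alpha Q_0=(1-\alpha)P_1+\alpha Q_1 .$$

Under hypothesis $j$, make each task independently an outlier with probability $\alpha$, with data from $Q_j$. The two hypotheses give the same law for the observations.

Consider the test that takes a majority vote over which value each $\hat\theta_1^{(k)}$ is nearer to. It errs with probability at least $1/2$ under one hypothesis. It is correct whenever $|S^c|\le\epsilon K$ and $\mathrm{Er}_\theta<s/2$. By Markov's inequality, $|S^c|>\epsilon K$ has probability at most $1/10$. Some admissible fixed $S$ therefore has $\mathbb P(\mathrm{Er}_\theta\ge s/2)\ge2/5$.

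Taking the largest of the three separations proves the first claim.

**(IV) Part 4: Proportions.** Start from uniform proportions. For $k\in[K]$, $r<R$ and $j\in[7]$, move mass $js/7$ from component $R$ to component $r$ in task $k$. Take $s=c\sqrt{\log(RK)/(nR)}\le1/(2R)$. These $7(R-1)K$ instances are $s/7$-separated. The chi-square bound shows that their divergences are at most $2nRs^2$, so Fano's inequality applies. ∎

### A.3 Proof of Proposition 3.3

Stack the $R(d+1)$ functions into a vector $D(x;\theta)$. Take $\omega_r=1$, and let $F_r$ be the $r$-th block of $D/\|D\|$, with $0/0=0$. Then $G=\int DD^\top/\|D\|\,dx$.

By linear independence, $G$ is positive definite on $\Theta$. It is continuous in $\theta$, because $D\mapsto DD^\top/\|D\|$ is Lipschitz. Hence $G^{-1}$ is bounded on a neighborhood of $\Theta$. The integrals in Assumption 3.1(i) are bounded there as well, since $\|F_r\|\le1$. As $\chi_{rs}\ge\underline w$, a large enough $B$ works. ∎

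### A.4 Proof of Proposition 3.6

We use one matrix fact. If every block of $E=G-I$ has norm at most $\underline w/2$, then

$$\|(E^j)_{rs}\|\le R^{j-1}(\underline w/2)^j\le2^{-j}\underline w .$$

The Neumann series then gives

$$\|(G^{-1})_{rs}\|\le\chi_{rs}. \tag{15}$$

(i) Write $x=u+z$ with $z\sim N(0,I)$. For $i\le2$, we have $|\partial_a^ip_s|\le(1+(a^\top z)^2)p_s$. Take $B\ge40$. For $s=r$, the integral in Assumption 3.1(i) is bounded by an absolute constant.

For $s\ne r$, put $D=\|\theta_r-\theta_s\|\ge\Delta-2\ge16$, and note that $\|u-\theta_s\|\le2$. If the component of $z$ along $\theta_r-\theta_s$ is at most $D/8$, then

$$\omega_r\le p_r(x;\theta_r)/p_s(x;\theta_s)\le e^{-D^2/4}.$$

Hence $\mathbb E\omega_r^2\le2e^{-D^2/128}$. Let $v'$ consist of the last $d$ coordinates of $v$. Then $(v^\top F_r)^2\le18+4D^2+2(v'^\top z)^2$. By Cauchy–Schwarz, the integral is at most

$$Ce^{D^2/400-D^2/256}\le Ce^{-c\Delta^2}.$$

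This estimate also bounds $\|G_{rs}\|$ for $r\ne s$. At $u=\theta_r$,

$$I-G_{rr}=\sum_{j\ne r}\mathbb E[\omega_j(1,z)(1,z)^\top],$$

which has norm at most $CRe^{-c\Delta^2}$. Under the separation condition, these exponentially small bounds are all at most $\underline w/2$. Now apply (15).

(ii) The integrals in Assumption 3.1(i) are bounded in terms of $M$. Take $1/B\le\Delta/4$. The $\theta_s$ are then $\Delta/2$-separated and have norms at most $M+1$.

The matrix $G$ is symmetric. Its quadratic form at $(a_s,b_s)_{s\le R}$, with $a_s\in\mathbb R$ and $b_s\in\mathbb R^d$, is

$$\int\frac{\big[\sum_s(a_s+b_s^\top(x-\theta_s))\,p_s(x;\theta_s)\big]^2}{\sum_sp_s(x;\theta_s)}\,dx .$$

Coordinates orthogonal to all $\theta_s$ and $b_s$ integrate out, so we may evaluate this expression in $\mathbb R^{2R}$. It is continuous. It is positive for nonzero coefficients, because polynomial multiples of distinct exponentials are linearly independent.

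By compactness, its minimum over unit coefficient vectors and admissible $\theta$ is positive and depends only on $(R,\Delta,M)$. Since $R\le1/\underline w$ and $\chi_{rs}\ge\underline w$, the claim follows. ∎

### A.5 Proof of Corollary 3.7

Fix a clean task, and let $A_r$ be the cell of its $r$-th initial center. For $s\ne r$, put $D=\|\theta_r^*-\theta_s^*\|$. A point $\theta_s^*+z$ lies in $A_r$ only if a fixed one-dimensional projection of $z$ is at least $3D/8-D/8=D/4$. This has probability at most $e^{-D^2/32}$.

Let $X=\mathbf 1_{A_r}(x)\,(1,x-\theta_r^*)$. By Cauchy–Schwarz, under component $s\ne r$ we have $\mathbb E|v^\top X|^l\le(C\sqrt l)^le^{-D^2/128}$. Under component $r$, these moments are at most $(C\sqrt l)^l$, and the mean is within $C\sqrt R\,e^{-\Delta^2/64}$ of $(1,0)$.

If the separation constant is large enough, then under the mixture,

$$\|\mathbb EX-w_r(1,0)\|\le r_0w_r/4,\qquad\mathbb E|v^\top X|^l\le(C\sqrt l)^lw_r .$$

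Bernstein's inequality on a net gives $\|\bar X-\mathbb EX\|\le r_0w_r/4$ for all clean tasks and all $r$, with probability at least $1-\delta$. Each class mean is then within $r_0$ of $\theta_r^*$. Apply Theorem 3.4 and Proposition 3.6(i) to the other half of the data. ∎

### A.6 Proof of Proposition 3.8

(i) With $v'$ as above,

$$|v^\top F_r|\le2+3|v'^\top x|,\qquad|\partial_a^ip_s|\le(1+z^2)(1+(a^\top x)^2)\,p_s .$$

Under $p_s(\cdot\,;u)$, the residual is $\varrho_r=z+x^\top(u-\theta_r)$. Multiplying the law of $(x,z)$ by $\omega_r$ gives a centered Gaussian law with covariance at most $I$, scaled by the mass $(3/2+\|u-\theta_r\|^2/2)^{-1/2}$. For $B\ge40$, the integral in Assumption 3.1(i) is therefore at most

$$C/(1+\|u-\theta_r\|). \tag{16}$$

For $r\ne s$, both this bound and $\|G_{rs}\|$ are at most $C/\Delta\le\underline w/2$. The identities $\mathbb Ee^{-z^2/2}=2^{-1/2}$ and $\mathbb Ez^2e^{-z^2/2}=2^{-3/2}$ give $G_{rr}=I$. Now apply (15).

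(ii) Bound (16) gives Assumption 3.1(i) once $B\ge C/\underline w$. Put $\kappa(u)=(1+\|u\|^2/2)^{-1/2}$. Gaussian integration shows that the mean of $T_r$ under parameter $\theta_r+u$ is $(\kappa(u),-2\nabla\kappa(u))$.

Moreover, $\kappa(u)=\mathbb Ee^{\mathrm i\zeta^\top u}$ for $\zeta=g_0g/\sqrt2$, where $g_0\sim N(0,1)$ and $g\sim N(0,I_d)$ are independent. Halve the last $d$ rows in each block row of $G$. The result is a symmetric matrix with quadratic form

$$\mathbb E\Big|\sum_se^{\mathrm i\zeta^\top\theta_s}(a_s+\mathrm i\zeta^\top b_s)\Big|^2 .$$

This involves only the projection of $\zeta$ onto the span of $2R$ vectors, and $\zeta$ has full support. The compactness argument of Section A.4 applies. ∎

### A.7 Proof of Corollary 3.9

Fix a clean task and a point from component $s$. Its residuals against the initial vectors $j\ne s$ and $s$ are $\alpha^\top g$ and $\beta^\top g$, respectively. Here $g=(x,z)$ is standard Gaussian, $\|\alpha\|\ge\Delta/2$, and $\|\beta\|\le1+c\underline w\Delta$.

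Use polar coordinates in a plane containing $\alpha$ and $\beta$. The event $|\alpha^\top g|\le|\beta^\top g|$ depends only on the angle. Its probability is at most $\|\beta\|/\|\alpha\|\le c_2\underline w$, where the hypotheses let us make $c_2$ as small as we wish. The radius and the orthogonal coordinates are independent of the angle. Conditional on this event, $|v^\top x|$ thus has $l$-th moment at most $(C\sqrt l)^l$.

Let $Q$ indicate assignment to class $r$, and let $Q^*$ indicate that the true label is $r$. Summing over the possible errors gives

$$\mathbb E\big[|Q-Q^*|\,|v^\top x|^l\big]\le(C\sqrt l)^lc_2\underline w(1+Rw_r)\le2c_2(C\sqrt l)^lw_r .$$

Define

$$\mathcal L(u)=Q\cdot\big(|y-x^\top(\theta_r^*+u)|-|y-x^\top\theta_r^*|\big).$$

For $\|u\|=r_0$ and small enough $c_2$,

$$\mathbb E\mathcal L(u)\ge w_r\sqrt{2/\pi}\Big(\sqrt{1+r_0^2}-1\Big)-Cc_2w_rr_0\ge w_rr_0^2/4 .$$

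Both $\mathcal L(u)$ and $Q|v^\top x|$ have $l$-th absolute moments at most $(C\sqrt l)^lw_r$. Bernstein's inequality for $Q|v^\top x|$ on a $1/2$-net shows that the sample average $\bar{\mathcal L}$ is $Cw_r$-Lipschitz. Bernstein's inequality on a net of mesh $cr_0^2$ then shows that $\bar{\mathcal L}>0$ on the whole sphere $\|u\|=r_0$. Since $m\ge C(d+\log(RK/\delta))$, these statements hold for all clean tasks and all $r$ with probability at least $1-\delta$.

The function $\bar{\mathcal L}$ is convex and vanishes at $0$. Every least absolute deviations fit is therefore within $r_0$ of $\theta_r^*$. Apply Theorem 3.4 and Proposition 3.8(i) to the other half of the data. ∎
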